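\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3.2cm,right=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\diag}{diag}

\title[A short proof for backward-forward dynamical systems]{A short convergence proof for variable metric backward-forward dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dynamical systems; monotone inclusion; backward-forward splitting; variable metric; cocoercivity}

\begin{document}

\begin{abstract}
This paper gives a short proof of the convergence theorem of Gautam, Sahu and Yao for the variable metric backward-forward dynamical system in a real Hilbert space. All nine assertions, including weak, strong and exponential convergence, are obtained from one two-line inequality and one Lyapunov estimate. The printed statement needs corrections, and we justify each by a counterexample. The corrected theorem is proved for a wider range of step sizes and without the parameter condition originally imposed for exponential stability.
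\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, $A:H\to 2^H$ a set-valued operator and $B:H\to H$ a $\beta$-cocoercive operator. We are concerned with the inclusion problem
\begin{equation}\label{problem}
\text{find } v\in H \text{ such that } 0\in (A+B)v.
\end{equation}

A continuous-time approach to \eqref{problem} is the forward-backward system
\begin{equation}\label{fb}
\dot x(t)=\lambda(t)\big[J_{\gamma A}(I-\gamma B)x(t)-x(t)\big],\qquad J_{\gamma A}=(I+\gamma A)^{-1}.
\end{equation}
Abbas and Attouch \cite{AA} proved its weak convergence when $A$ is a convex subdifferential, $\lambda\equiv1$ and $0<\gamma<4\beta$. Bo\c t and Csetnek treated maximally monotone $A$ and variable $\lambda$ in \cite{BC17}, and obtained exponential rates in \cite{BC18}. See \cite{Cs} for a survey and \cite{FP} for recent quantitative results.

Reversing the two steps gives the backward-forward method. Attouch, Peypouquet and Redont \cite{APR} analysed it in discrete time, and for subdifferentials its continuous version is the regularized Newton dynamic of \cite{AA}. Gautam, Sahu and Yao \cite{GSY} allowed a cohypomonotone $A$ and a strongly positive metric operator $M$, and considered
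\begin{equation}\label{bf}
\begin{cases}
\dot u(t)=\lambda(t)\big[(I-\gamma M^{-1}B)J^M_{\gamma A}u(t)-u(t)\big],\\
u(0)=u_0,
\end{cases}
\end{equation}
where $J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}$. Their main result \cite[Theorem 3.2]{GSY} consists of nine assertions on the trajectories of \eqref{bf}.

The shortest earlier route to such assertions that we know is that of \cite{BC17,BC18}, which \cite{GSY} follows. The composition rule for averaged operators \cite{OY,CY} reduces weak convergence to a Lyapunov analysis for nonexpansive maps. A second Lyapunov estimate then gives convergence of the operator values, a further expansion gives strong convergence, and a third estimate, with an auxiliary parameter, gives the exponential rate.

In this paper we write \eqref{bf} as $M\dot u=-\gamma\lambda Fu$, where $F$ is the sum of a backward and a forward term. The key point is that $\langle Fx-Fy,x-y\rangle$ controls the increments of \emph{both terms separately}. One Lyapunov estimate then shows that a single scalar function $r(t)$ is square integrable and tends to zero. This function dominates every residual in the theorem, and under strong monotonicity it also dominates the distance to the equilibrium. Averaged operators, the demiclosedness principle, differentiation of operators along the trajectory, and the second and third estimates are no longer needed. We quote only the theorems of Minty and Cauchy--Lipschitz, which make \eqref{bf} well posed.

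The ingredients have precedents. Our inequality is an inner product form of an intermediate step in the proof of the composition rule; see \cite[(2.4)]{CY} and \cite[Proposition 2.5]{BDP}, whose threshold corresponds to our step size bound. For discrete iterations, the two increments are tracked separately in \cite[Theorem 3.5]{CY}. Closing a Lyapunov estimate by a positive definite quadratic form is an idea from \cite{AA}. The identities of Section \ref{prelim} are metric versions of those in \cite{APR}, and we write out the classical short arguments of Barb\u alat \cite{Ba} and Opial \cite{Op}. Our contribution is the reduction of the whole theorem to one estimate, and the correction of its statement.

A correction is unavoidable, because \cite[Theorem 3.2]{GSY} is false as printed. We keep the system \eqref{bf} and all nine assertions, with the following changes.
\begin{enumerate}
\item Yosida approximations, and with them the hypothesis on $A$, are taken in the metric $M$ (Examples \ref{ex1} and \ref{ex3}). This is what makes the identity $J^M_{\gamma A}=I-\gamma M^{-1}A_\gamma$, on which \cite{GSY} relies, true. The printed hypothesis on $A$ is treated as well, in Theorem \ref{second}.
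\item In the step size condition, $\|M\|$ is replaced by $\|M^{-1}\|^{-1}$ (Example \ref{ex2}). The latter is the constant in \cite[Proposition 2.19]{GSY}.
\item An equilibrium is a stationary point of \eqref{bf}, rather than a zero of $A+B$ (Example \ref{ex3}).
\item Monotone attraction is measured in the norm induced by $M$ (Example \ref{ex4}; see Remark \ref{norm} for the original norm).
\end{enumerate}
For $M=I$, only (3) changes anything.

Section \ref{prelim} fixes the notation and records some identities. Section \ref{conv} contains the proof of the theorem and an application to convex minimization. Section \ref{examples} contains the counterexamples and shows that the step size bound cannot be increased.

\section{Preliminaries}\label{prelim}

A bounded self-adjoint operator $M$ on $H$ is \emph{strongly positive} if $M\ge mI$ for some $m>0$. The norm $\|x\|_M=\langle Mx,x\rangle^{1/2}$ is then equivalent to $\|\cdot\|$. We fix such an $M$ and numbers $\alpha,\beta,\gamma>0$, and put
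\[
G=\gamma M^{-1}.
\]

\begin{definition}
An operator $S:H\to2^H$ is \emph{uniformly monotone} if there is an increasing function $\phi:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that
\[
\langle p-q,x-y\rangle\ge\phi(\|x-y\|)\qquad\text{whenever } p\in Sx,\ q\in Sy.
\]
It is \emph{$\rho$-strongly monotone}, for $\rho>0$, if one can take $\phi(s)=\rho s^2$. A map $S:H\to H$ is \emph{$\beta$-cocoercive} if $\langle Sx-Sy,x-y\rangle\ge\beta\|Sx-Sy\|^2$ for all $x,y$. Such a map is $\beta^{-1}$-Lipschitz.
\end{definition}

\begin{definition}
The \emph{Yosida approximation} of $S:H\to 2^H$ of index $\delta\in\mathbb R$ in the metric $M$ is $S_\delta=(S^{-1}+\delta M^{-1})^{-1}$. Equivalently,
\begin{equation}\label{yosida}
p\in S_\delta x\iff p\in S(x-\delta M^{-1}p).
\end{equation}
\end{definition}

We call $(S^{-1}+\delta I)^{-1}$, the operator used in \cite{GSY}, the \emph{metric-free} approximation. Yosida regularizations relative to a preconditioner also appear in \cite{GV}.

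\begin{definition}
A \emph{strong solution} of \eqref{bf} is a locally absolutely continuous $u:[0,\infty)\to H$ with $u(0)=u_0$ that satisfies the equation almost everywhere. We identify $\dot u$ with the right-hand side. An \emph{equilibrium} is a fixed point $z$ of $(I-GB)J^M_{\gamma A}$. It is a \emph{global monotone attractor} if $\|u(t)-z\|_M$ is nonincreasing for every $u_0$. It is \emph{globally exponentially stable} if there are $C,\omega>0$ with $\|u(t)-z\|\le Ce^{-\omega t}\|u_0-z\|$ for all $u_0$ and $t\ge0$.
\end{definition}

\begin{lemma}[Minty; {\cite[Theorem 21.1]{BaCo}}]\label{minty}
If $N:H\to2^H$ is maximally monotone, then $N+\alpha I$ is surjective for every $\alpha>0$.
\end{lemma}

\begin{lemma}[Cauchy--Lipschitz; see {\cite[Section 2]{BC17}}]\label{cauchy}
If $\Phi:H\to H$ is Lipschitz and $\lambda$ is bounded and measurable, then $\dot u=\lambda(t)\Phi(u)$, $u(0)=u_0$, has a unique strong solution on $[0,\infty)$.
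\end{lemma}

\begin{proposition}\label{identities}
Suppose that $A_\gamma$ and $B$ are single-valued and defined on all of $H$. Put
\[
J=J^M_{\gamma A},\qquad T=(I-GB)J,\qquad F=A_\gamma+BJ,\qquad Z=\Zer F.
\]
\begin{itemize}
\item[(a)] $J=I-GA_\gamma$ and $T=I-GF$. In particular, $Z$ is the set of equilibria.
\item[(b)] $A_\gamma x\in A(Jx)$ and $BJx\in B_{-\gamma}(Tx)$ for every $x\in H$.
\item[(c)] $Z=\Zer(B_{-\gamma}+A_\gamma)$ and $J(Z)=\Zer(A+B)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The relation $v\in Jx$ means that $v=x-Gp$ with $p\in A(x-Gp)$, that is, with $p=A_\gamma x$. Hence $T=J-GBJ=I-GF$.

(b) Apply \eqref{yosida}, noting that $x-GA_\gamma x=Jx=Tx+GBJx$.

(c) By \eqref{yosida}, $-A_\gamma x\in B_{-\gamma}x$ if and only if $-A_\gamma x=BJx$. This is the first equality. By (b), $Fx\in(A+B)Jx$, so $J(Z)\subseteq\Zer(A+B)$. Conversely, if $-Bv\in Av$ and $z=v-GBv$, then $A_\gamma z=-Bv$ by \eqref{yosida}. Thus $Jz=v$ and $Fz=0$.
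\end{proof}

\section{Convergence of the trajectories}\label{conv}

\subsection{Operator framework}

Let $\lambda$ be a Lebesgue measurable function with
\begin{equation}\label{lambda}
0<\underline\lambda\le\lambda(t)\le\overline\lambda<\infty\qquad(t\ge0).
\end{equation}
We work under the following assumptions.
\begin{itemize}
\item[(A1)] $A^{-1}+\gamma M^{-1}-\alpha I$ is maximally monotone.
\item[(A2)] $B:H\to H$ is $\beta$-cocoercive.
\item[(A3)] $\Zer(A+B)\neq\emptyset$.
\item[(A4)] $M$ is strongly positive.
\end{itemize}
For $M=I$, (A1) says exactly that $A$ is maximally $(\gamma-\alpha)$-cohypomonotone. Our step size condition is
\begin{equation}\label{step}
\gamma\|M^{-1}\|<2\sqrt{\alpha\beta}.
\end{equation}
It holds whenever $\gamma\in(0,2\kappa)$ and $\kappa\le\|M^{-1}\|^{-1}\min\{\alpha,\beta\}$, which is the corrected condition of \cite{GSY}.

\begin{proposition}\label{key}
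Assume (A1), (A2), (A4) and \eqref{step}. Then $A_\gamma$ is a Lipschitz map from $H$ to $H$, and there is $c>0$ such that, for all $x,y\in H$,
\begin{equation}\label{ineq}
\langle Fx-Fy,x-y\rangle\ge c\big(\|A_\gamma x-A_\gamma y\|+\|BJx-BJy\|\big)^2\ge c\|Fx-Fy\|^2.
\end{equation}
\end{proposition}

\begin{proof}
By (A1) and Lemma \ref{minty}, $A^{-1}+G$ is $\alpha$-strongly monotone and surjective. Its inverse $A_\gamma$ is therefore everywhere defined, single-valued and $\alpha$-cocoercive.

Put $a=A_\gamma x-A_\gamma y$ and $b=BJx-BJy$. Since $x-y=Jx-Jy+Ga$,
\begin{align}
\langle Fx-Fy,x-y\rangle&=\langle a,x-y\rangle+\langle b,Jx-Jy\rangle+\langle b,Ga\rangle\label{split}\\
&\ge\alpha\|a\|^2+\beta\|b\|^2-\|G\|\,\|a\|\,\|b\|.\nonumber
\end{align}
By \eqref{step}, this quadratic form in $(\|a\|,\|b\|)$ is positive definite. It thus dominates a positive multiple of $(\|a\|+\|b\|)^2\ge\|a+b\|^2$.
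\end{proof}

The assertions below are numbered as in \cite[Theorem 3.2]{GSY}.

\begin{theorem}\label{main}
Assume (A1)--(A4), \eqref{lambda} and \eqref{step}. For each $u_0\in H$, system \eqref{bf} has a unique strong solution $u$. With $v(t)=J^M_{\gamma A}u(t)$ and $T=(I-\gamma M^{-1}B)J^M_{\gamma A}$, it has the following properties, all limits being taken as $t\to\infty$.
\begin{itemize}
\item[(i)] $u$ is bounded, and $\dot u$ and $(I-T)u$ belong to $L^2([0,\infty);H)$.
\item[(ii)] $\dot u(t)\to0$ and $(I-T)u(t)\to0$.
\item[(iii)] $u(t)\rightharpoonup u^*$ for some $u^*\in\Zer(B_{-\gamma}+A_\gamma)$.
\item[(iv)] For every $z\in\Zer(B_{-\gamma}+A_\gamma)$, the function $A_\gamma u(\cdot)-A_\gamma z$ belongs to $L^2([0,\infty);H)$ and tends to $0$.
\item[(v)] $M^{-1}A_\gamma$ takes only one value on $\Zer(B_{-\gamma}+A_\gamma)$.
\item[(vi)] $v(t)\rightharpoonup v^*:=J^M_{\gamma A}u^*\in\Zer(A+B)$.
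\item[(vii)] $Bv(t)\to Bv^*=-A_\gamma u^*$.
\item[(viii)] If one of $B_{-\gamma}$, $A_\gamma$ is uniformly monotone, then $u^*$ is the only equilibrium and $u(t)\to u^*$ strongly.
\item[(ix)] {\upshape(a)} If one of $B_{-\gamma}$, $A_\gamma$ is $\rho$-strongly monotone, then $u^*$ is globally exponentially stable. {\upshape(b)} In all cases, every equilibrium is a global monotone attractor.
\end{itemize}
\end{theorem}

\begin{proof}
The maps $A_\gamma$, $J$, $BJ$ and $F$ are Lipschitz, and \eqref{bf} reads $\dot u=-\lambda GFu$, so Lemma \ref{cauchy} applies. By Proposition \ref{identities}(c) and (A3), the set $Z=\Zer(B_{-\gamma}+A_\gamma)$ is nonempty. Fix any $z\in Z$ and put
\[
k(t)=\tfrac12\|u(t)-z\|_M^2,\qquad r(t)=\|A_\gamma u(t)-A_\gamma z\|+\|Bv(t)-BJz\|.
\]
Since $Fz=0$, inequality \eqref{ineq} gives, almost everywhere,
\begin{equation}\label{lyap}
\dot k=-\gamma\lambda\langle Fu-Fz,u-z\rangle\le-c\gamma\underline\lambda\,r^2.
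\end{equation}
Hence $k$ is nonincreasing, $u$ is bounded and $r\in L^2$. It follows that $\dot u$ is bounded, so $u$ and $r$ are Lipschitz. If $L>0$ is a Lipschitz constant of $r$, then
\[
\frac{r(t)^3}{3L}=\int_0^{r(t)/L}\big(r(t)-Ls\big)^2\,ds\le\int_t^\infty r(s)^2\,ds\longrightarrow0.
\]
Thus $r(t)\to0$.

(i), (ii), (iv) We have $\|Fu\|\le r$. So $\dot u=-\lambda GFu$, $(I-T)u=GFu$ and $A_\gamma u-A_\gamma z$ are all bounded in norm by constant multiples of $r$.

(iii) Suppose that $t_n\to\infty$ and $u(t_n)\rightharpoonup y$. Since $Fu(t_n)\to0$, passing to the limit in \eqref{ineq} with $x=u(t_n)$ gives $0\ge c\|Fy\|^2$. Thus $y\in Z$. If $y'$ is another such cluster point, then $\|u(t)-y\|_M^2-\|u(t)-y'\|_M^2$ converges, by \eqref{lyap} for $z=y$ and $z=y'$. This expression is a continuous affine function of $u(t)$, so its limit equals both $-\|y-y'\|_M^2$ and $\|y-y'\|_M^2$. Hence $y=y'$, and the bounded trajectory $u$ converges weakly to a point of $Z$.

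(v) Take $x,y\in Z$ in \eqref{ineq}.

(vi), (vii) Take $z=u^*$. Since $r\to0$, we get $v=u-GA_\gamma u\rightharpoonup Ju^*$ and $Bv\to BJu^*=-A_\gamma u^*$. Proposition \ref{identities}(c) gives $Ju^*\in\Zer(A+B)$.

(viii) Put $w=u-z$ if the hypothesis concerns $A_\gamma$, and $w=Tu-Tz=u-z-GFu$ if it concerns $B_{-\gamma}$. In the second case recall that $BJx\in B_{-\gamma}(Tx)$ for all $x$. In both cases, uniform monotonicity and the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{error}
\phi(\|w\|)\le r\|w\|,\qquad\|u-z\|\le\|w\|+\|G\|\,r.
\end{equation}
As $w$ is bounded, $\phi(\|w\|)\to0$. Hence $w\to0$ and $u\to z$. Since $z\in Z$ was arbitrary, $Z=\{u^*\}$.

(ix) Part (b) is the monotonicity of $k$. For (a), take $\phi(s)=\rho s^2$ in \eqref{error} to get $\|u-z\|\le Kr$, where $K=\rho^{-1}+\|G\|$. Then $2k\le\|M\|K^2r^2$, and \eqref{lyap} gives $\dot k\le-2\omega k$ with $\omega=c\gamma\underline\lambda/(\|M\|K^2)$. Therefore $\|u(t)-z\|_M\le e^{-\omega t}\|u_0-z\|_M$, and (a) follows from the equivalence of the two norms.
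\end{proof}

\begin{remark}
Assertions (viii) and (ix)(a) also hold if their hypotheses are imposed on the metric-free approximations. Take $w=v-Jz+\gamma(A_\gamma u-A_\gamma z)$ or $w=v-Jz-\gamma(Bv-BJz)$, according as the hypothesis concerns $A$ or $B$. Then \eqref{error} holds with $\|G\|+\gamma$ in place of $\|G\|$.
\end{remark}

The same proof covers the hypothesis on $A$ exactly as printed in \cite{GSY}:
\begin{itemize}
\item[(A1$'$)] $A^{-1}+(\gamma-\alpha)I$ is maximally monotone.
\end{itemize}

\begin{theorem}\label{second}
Theorem \ref{main} remains true if (A1) and \eqref{step} are replaced by (A1$'$) and
\begin{equation}\label{step2}
s^2<4\beta(s+\alpha-\gamma)\qquad\text{for every $s$ in the spectrum of }\gamma M^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Conditions (A1) and \eqref{step} were used only through Proposition \ref{key}, so we check its conclusions. Put $N=A^{-1}+(\gamma-\alpha)I$ and $D=G+(\alpha-\gamma)I$. By \eqref{step2}, $D\ge G^2/(4\beta)+\varepsilon I$ for some $\varepsilon>0$. Lemma \ref{minty}, applied to $D^{-1/2}ND^{-1/2}$, shows that $A_\gamma=(N+D)^{-1}$ is everywhere defined. Monotonicity of $N$ gives $\langle a,x-y\rangle\ge\langle Da,a\rangle$ for $a\in A_\gamma x-A_\gamma y$. So $A_\gamma$ is single-valued and Lipschitz, and the right-hand side of \eqref{split} is at least $\varepsilon\|a\|^2+\beta\|b+Ga/(2\beta)\|^2$. This dominates a positive multiple of $(\|a\|+\|b\|)^2$.
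\end{proof}

Condition \eqref{step2} follows from $\gamma\|M^{-1}\|<2\min\{\alpha,\beta\}$ when $\|M\|\le1$, because then $s\ge\gamma$. It also follows when $\alpha\ge\gamma$, because then $s<4\beta$ suffices. By Example \ref{ex5}, \eqref{step2} is optimal for scalar $M$, apart from the case of equality.

\subsection{Function framework}

Let $f:H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, and let $g:H\to\mathbb R$ have a $\beta$-cocoercive gradient. Suppose that $f+g$ attains its minimum.

\begin{corollary}
Assume (A4), \eqref{lambda} and $\gamma\|M^{-1}\|<4\beta$. Then the conclusions of Theorem \ref{main} hold for $A=\partial f$ and $B=\nabla g$. Moreover, $v^*$ minimizes $f+g$ and $(f+g)(v(t))\to\min(f+g)$.
\end{corollary}

\begin{proof}
The operator $\partial f$ is maximally monotone and $\partial f+\nabla g=\partial(f+g)$, so Theorem \ref{second} applies with $\alpha=\gamma$. By Proposition \ref{identities}(b), $Fu\in\partial(f+g)(v)$. Hence $0\le(f+g)(v)-(f+g)(v^*)\le\langle Fu,v-v^*\rangle\to0$.
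\end{proof}

\section{Examples}\label{examples}

The printed hypotheses of \cite[Theorem 3.2]{GSY} are (A1$'$), (A2)--(A4), \eqref{lambda} and $\gamma<2\kappa$ with $\kappa\le\|M\|\min\{\alpha,\beta\}$. Part (ix) there also assumes that $B_{-\gamma}$ is $\rho$-strongly monotone and that
\begin{equation}\label{eta}
\frac1{2\alpha}+\frac{\eta\|M\|^2}{2\gamma^2}\le\rho+\frac{\|M\|\overline\lambda}{\gamma},
\end{equation}
with $4\eta\rho>1$ in (a) and $4\eta\rho=1$ in (b). The first four examples satisfy the printed hypotheses of the assertions they refute. Unless stated otherwise, $\lambda\equiv1$.

\begin{example}\label{ex1}
Let $H=\mathbb R$, $A=-2I$, $B=I$, $M=4I$, $\alpha=\frac12$, $\beta=\gamma=1$ and $\kappa=2$. The operator in (A1$'$) is $0$. We have $J=2I$ and $T=\frac32I$, so $u(t)=e^{t/2}u_0$ and (i) fails. Here $\|M\|=\|M^{-1}\|^{-1}$, so correcting that constant alone does not save the statement.
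\end{example}

\begin{example}\label{ex2}
Let $H=\mathbb R^2$, $A=\diag(-\frac12,0)$, $B=\diag(1,0)$, $M=\diag(1,2)$, $\alpha=\beta=1$, $\gamma=3$ and $\kappa=2$. The operators in (A1) and (A1$'$) both equal the normal cone operator of $\mathbb R\times\{0\}$, which is maximally monotone. But $T=\diag(4,1)$, so (i) fails. Thus the constant $\|M\|$ is inadmissible under either hypothesis on $A$.
\end{example}

\begin{example}\label{ex3}
Let $H=\mathbb R$, $Ax\equiv1$, $B=I$, $\alpha=\gamma=\kappa=\frac12$, $\beta=1$ and $M=mI$ with $m\ge1$. With $s=1/(2m)$ we have $Tx=(1-s)(x-s)$, so every trajectory tends to $s-1$.

For $m=2$ the limit is $-\frac34$. The metric-free version of $B_{-\gamma}+A_\gamma$ is $x\mapsto2x+1$, which does not vanish there. So the printed (iii) fails.

For $m=1$ the limit is $-\frac12$, and \eqref{eta} holds with $\rho=2$ and $\eta=1$. The only zero of $A+B$ is $-1$. So (ix)(a) fails if equilibria are defined as zeros of $A+B$, as in \cite[Definition 2.13]{GSY}.
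\end{example}

\begin{example}\label{ex4}
Let $H=\mathbb R^2$, $A=0$, $\alpha=\beta=\kappa=\frac12$, $\gamma=\frac14$ and
\[
B=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad M=\begin{bmatrix}1&0\\0&9\end{bmatrix}.
\]
The hypotheses of Theorem \ref{main} hold too, and the equilibrium is $0$. The symmetric part of $B^{-1}$ is $\frac12I$, so both versions of $B_{-\gamma}$ are $\rho$-strongly monotone for some $\rho>0$. Take $\eta=1/(4\rho)$ and a constant $\lambda$ so large that \eqref{eta} holds. For $u_0=(1,-2)$,
\[
\frac{d}{dt}\|u(t)\|^2\Big|_{t=0}=-2\gamma\lambda\langle M^{-1}Bu_0,u_0\rangle=\frac\lambda6>0.
\]
Thus (ix)(b) fails in the original norm.
\end{example}

\begin{remark}\label{norm}
In the setting of Theorem \ref{main}, the hypotheses of the printed (ix)(b) do make $\|u(t)-z\|$ nonincreasing if $\overline\lambda\le\frac12$. To see this, put $\ell=\|M\|/\gamma$, $e=u-Tu$ and $w=Tu-z$, and let $a,b$ be as in \eqref{split} for $(x,y)=(u,z)$. The operator $G^{-1}-\frac\ell2I$ has norm at most $\frac\ell2$, and $G^{-1}e=a+b$. Hence
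\[
\tfrac\ell2\big(\langle e,w\rangle+\|e\|\|w\|\big)\ge\langle b,w\rangle+\langle a,u-z\rangle-\langle a,e\rangle\ge\rho\|w\|^2-\tfrac1{4\alpha}\|e\|^2.
\]
Suppose that $\langle e,e+w\rangle<0$. Then $\tau=\|e\|/\|w\|\in(0,1)$, and by \eqref{eta},
\[
2\rho<\ell\tau+\Big(\frac1{2\alpha}-\ell\Big)\tau^2\le\ell\tau+\Big(\rho-\frac\ell2-\frac{\ell^2}{8\rho}\Big)\tau^2.
\]
If $\ell\ge2\rho$, the last expression is at most $\ell\tau-\ell^2\tau^2/(8\rho)\le2\rho$. Otherwise it is at most $\ell/2+\rho<2\rho$. Both cases are contradictory, so $\frac{d}{dt}\|u-z\|^2=-2\lambda\langle e,e+w\rangle\le0$.
\end{remark}

\begin{example}\label{ex5}
Regard $H=\mathbb C$ as a real Hilbert space, let $G=sI$, and let $\theta\in\mathbb R$ satisfy $s^2>4\theta\beta$. For real $\xi\ne0$ and $\zeta$, let $A$ and $B$ be multiplication by $(\theta-s+i\xi)^{-1}$ and $(\beta+i\zeta)^{-1}$. Then (A2)--(A4) hold. Moreover, (A1) holds if $\theta=\alpha$, and (A1$'$) holds if $\theta=s+\alpha-\gamma$.

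Take $x=(\theta+i\xi)(\beta+i\zeta)$ and $y=0$ in \eqref{split}. Then $a=\beta+i\zeta$, $b=\theta-s+i\xi$ and
\[
\langle Fx,x\rangle=\theta\zeta^2+\beta\xi^2+s\xi\zeta+\theta\beta(\theta+\beta-s).
\]
The quadratic form in $(\xi,\zeta)$ is indefinite, so the right-hand side is negative for suitable $\xi,\zeta$. Then $F$ is multiplication by a number with negative real part, and every nonzero trajectory is unbounded. Hence the constants in \eqref{step} and \eqref{step2} cannot be increased.
\end{example}

\section{Conclusions}

Once its statement is corrected, the convergence theorem of \cite{GSY} follows from inequality \eqref{ineq} and the single estimate \eqref{lyap}. The argument allows $\sqrt{\alpha\beta}$ in place of $\min\{\alpha,\beta\}$ in the step size bound. It also gives exponential stability from strong monotonicity of either operator, without condition \eqref{eta}.

\end{document}
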